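# A Sharp Threshold for Source–Target Weighting in Offline Reinforcement Learning with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with few target samples often borrows data from a simulator. Chen, Zhang, Mishra and Paternain (2026) weight the temporal-difference (TD) errors of the two datasets and, for tabular problems, bound the limiting error by a dimension-free radius. We determine how far this guarantee extends to linear features when both domains are exactly Bellman complete. The answer depends on $\kappa=2\gamma\Delta\omega L/(1-\gamma)$, where $\gamma$ is the discount factor, $\Delta$ is the distance between the transition kernels, $\omega$ is the mismatch between the state–action distributions, and $L$ measures feature coverage. For $\kappa<1$ the weighted iteration converges, but its bias can be inflated by a factor $\omega L/(1-\kappa)$. No learner that sees only the weighted mixture avoids this factor. For $\kappa>1$ the mixture can fail to determine the optimal policy, even with infinite data and even when each dataset alone yields that same policy. The threshold is exact, including its constant. We also give a six-state example in which two noiseless target samples make the iteration diverge at every positive weight bounded away from one.

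## 1 Introduction

Offline RL builds a policy from logged transitions. When the log is short, a common remedy is to add transitions from a related source domain, which reduces variance and introduces bias.

Chen et al. (2026) study the simplest way of doing so. A weight $\lambda$ is fixed in advance, and a backbone algorithm minimizes the weighted sum of the source and target TD errors. For tabular Markov decision processes (MDPs), they bound the error of one update and, in a special case, find the weight that minimizes this bound. They also give a convergence radius whose bias term has order $\sqrt\xi/(1-\gamma)$, where $\xi$ is the squared gap between the two Bellman operators.

Their experiments use function approximation, so it is natural to ask whether the theory extends to it. We answer this in a favorable case: a linear class that is closed under both Bellman operators. The one-step bound survives. The convergence guarantee does not, and changing the backbone cannot restore it.

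### 1.1 Related Work

**Reinforcement learning with shifted dynamics.** Qu et al. (2024) and Wu et al. (2026) prove tabular lower bounds for online learning with shifted offline data. Zhang and Sinclair (2026) treat linear mixture MDPs. E. Chen et al. (2026) observe that pooling Bellman targets across tasks leaves a persistent bias. Luo et al. (2026) give upper bounds for offline transfer Q-learning under a stability condition. The learners in these works know which domain produced each sample. We measure what is lost when weighting discards that information.

**Offline reinforcement learning with linear features.** Fitted iteration can diverge without Bellman completeness (Baird, 1995; Tsitsiklis and Van Roy, 1996). Realizability and feature coverage alone do not suffice for any algorithm (Wang et al., 2021).

The closest construction to ours is that of Amortila et al. (2020). We borrow their device of observing states with small features that lead to an unobserved state with a large feature. Perdomo et al. (2023) tie the failure of linear estimators to singularity of the projected Bellman equation. Amortila et al. (2023) express optimal approximation factors through its conditioning, up to constants. The hard MDPs in these works are not Bellman complete. Both of our domains are exact linear MDPs in the sense of Jin et al. (2020), and the difficulty comes entirely from mixing them.

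**Misspecification and pooled regression.** Linear extrapolation can amplify errors by $\sqrt d$ in dimension $d$ (Du et al., 2020; Lattimore et al., 2020). Golowich and Moitra (2024) quantify the offline cost of inherent Bellman error. It is classical that a pooled regression is a matrix-weighted average of the separate regressions (Chamberlain and Leamer, 1976). Our upper bounds combine these ideas. The main new result is the matching lower bound.

### 1.2 Main Contributions

- We find the exact threshold for convergence of the weighted iteration (Theorem 1). Above it, every learner based on the weighted mixture can lose a fraction $(\kappa-1)/(\kappa+1)$ of the largest possible return, although the two domains share their optimal Q-function (Theorem 2).
- Below the threshold, we determine the best achievable bias within a factor $1+\lambda/(\omega L)$. The iteration of Chen et al. attains the upper bound (Corollary 1).
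- For backbones that use the weighted TD error, the same threshold holds when both datasets cover every state–action pair (Theorem 3). With limited target data, one instance defeats all weights in $(0,1-\eta]$ at once, for any prescribed $\eta>0$ (Theorem 4).

## 2 Weighting Target and Source Datasets with Features

Let $\mathcal X$ be a finite set of state–action pairs. The target and source MDPs share a reward $r$ and a discount factor $\gamma\in(0,1)$, and have kernels $P$ and $P'$. Write $H=1/(1-\gamma)$ and $V_Q(s)=\max_aQ(s,a)$. The Bellman operators are
$$\mathcal BQ=r+\gamma PV_Q,\qquad \mathcal B'Q=r+\gamma P'V_Q .$$
Let $Q^*$ be the fixed point of $\mathcal B$. The dynamics gap is described by
$$g_Q=\mathcal B'Q-\mathcal BQ,\qquad \xi(Q)=\|g_Q\|_\infty^2,\qquad \xi=\xi(Q^*).$$
Thus $\xi=0$ exactly when the domains have the same optimal Q-function.

Let $\mu$ and $\mu'$ be the target and source distributions on $\mathcal X$. For $\lambda\in[0,1]$, put
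$$\nu=(1-\lambda)\mu+\lambda\mu',\qquad w=\lambda\mu'/\nu,$$
with $w=\lambda$ where $\nu=0$. The *pooled law* draws $x\sim\nu$ and then $s'\sim(1-w(x))P(\cdot|x)+w(x)P'(\cdot|x)$. The weighted TD error is the expectation under this law,
$$\mathcal E(f,V)=\mathbb E\big(f(x)-r(x)-\gamma V(s')\big)^2 .$$

Let $\mathcal F$ be a $d$-dimensional space of functions on $\mathcal X$, and let $\Pi$ be the $L^2(\nu)$ projection onto it. Minimizing $\mathcal E(\cdot,V_Q)$ over $\mathcal F$ gives the update
$$GQ=\Pi\big[(1-w)\mathcal BQ+w\mathcal B'Q\big].\tag{1}$$
For the sampled update $\hat G$, the distribution $\mu$ is the empirical distribution of fixed pairs $x_1,\dots,x_N$. The next states $s_i'\sim P(\cdot|x_i)$ are independent, and $\mathcal B$ in (1) is replaced by the empirical backup $\hat{\mathcal B}$. As in Chen et al., the source term is exact.

Suppose $\mathcal F$ contains all functions and $\nu>0$. Then $G$ is the Bellman operator of an MDP, so its fixed point $Q_\lambda$ satisfies
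$$\|Q_\lambda-Q^*\|_\infty\le \frac{\max_x w(x)}{1-\gamma}\sqrt\xi .\tag{2}$$
This is our benchmark. It corresponds to the bias term in Theorem 4 of Chen et al., who use the largest gap along the iterates.

Our lower bounds concern two kinds of possibly randomized learners. Both know $\mathcal X,\mathcal F,r,\gamma,\lambda,\mu,\mu'$.

- A **pooled learner** is also given the pooled law. It can therefore simulate any number of samples from the mixture.
- A **TD learner** is instead given $\mathcal E(f,V)$ for all $f\in\mathcal F$ and all $V$. This includes the population versions of CQL (Kumar et al., 2020) and IQL (Kostrikov et al., 2022) with critics in $\mathcal F$, since they use next states only through this loss.

We measure a policy by its *regret*, the loss of target return relative to an optimal policy. We measure an estimate $Q$ by $\operatorname{osc}(Q-Q^*)$, where
$$\operatorname{osc}(f)=\tfrac12(\max f-\min f)\le\|f\|_\infty .$$
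This ignores constant shifts, which do not affect the greedy policy.

## 3 Convergence Guarantees and Lower Bounds

The following assumptions are in force throughout.

**Assumption 1.** For all $x$, $|r(x)|\le1$ and $\mathrm{TV}(P(\cdot|x),P'(\cdot|x))\le\Delta$.

**Assumption 2.** The space $\mathcal F$ contains the constants and is closed under $\mathcal B$ and $\mathcal B'$.

Closure holds if both domains are *linear MDPs*, meaning that $r$ and every transition probability, viewed as functions of $x$, lie in $\mathcal F$. All our examples have this stronger property.

**Assumption 3.** There is a finite $L$ with $\operatorname{osc}(f)\le L\sqrt{\operatorname{Var}_\nu(f)}$ for all $f\in\mathcal F$. We call the smallest such $L$ the *coverage*.

Define the *mismatch* $\omega$ and the *load* $\kappa$ by
$$\omega^2=\operatorname{Var}_\nu(w)=\lambda^2(1-\lambda)^2\sum_{x:\nu(x)>0}\frac{(\mu(x)-\mu'(x))^2}{\nu(x)},\qquad \kappa=\frac{2\gamma\Delta\,\omega L}{1-\gamma}.$$
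Here $\mathbb E_\nu w=\lambda$. The mismatch vanishes only if $\mu=\mu'$ or $\lambda\in\{0,1\}$. By Cauchy–Schwarz, $\omega\ge\lambda(1-\lambda)\|\mu-\mu'\|_1$.

We first show that the one-step bound in Theorem 2 of Chen et al. keeps its form when the error is measured on the target pairs.

**Proposition 1 (One-Step Bound).** Let $\lambda\in(0,1)$, and let $\mu,\mu'$ be positive with $\beta_l\le\mu/\mu'\le\beta_u$. Fix $Q\in\mathcal F$ and put $\varsigma=\max_x\operatorname{Var}(\hat{\mathcal B}Q(x))$. Then
$$\mathbb E\|\hat GQ-\mathcal BQ\|_\mu^2\le\Big(\frac{1-\lambda}{1-\lambda+\lambda/\beta_u}\Big)^2\varsigma+\Big(\frac{\lambda}{(1-\lambda)\beta_l+\lambda}\Big)^2\xi(Q).$$

*Proof.* See Appendix A.1.

Repeated updates behave differently. By Assumption 2, (1) can be rewritten as
$$GQ=(1-\lambda)\mathcal BQ+\lambda\mathcal B'Q+\Pi\big[(w-\lambda)g_Q\big].\tag{3}$$
Although $g_Q$ lies in $\mathcal F$, its product with $w-\lambda$ need not. Projecting this product can create large values at states where the two domains agree.

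**Theorem 1 (Convergence).** Suppose $\kappa<1$, and put $\varrho=\gamma+(1-\gamma)\kappa$. From every $Q^0\in\mathcal F$, the iterates of $G$ converge to its unique fixed point $Q_\lambda$, and
$$\operatorname{osc}(Q_\lambda-Q^*)\le\frac{\lambda+\omega L}{(1-\gamma)(1-\kappa)}\sqrt\xi .\tag{4}$$
If $\xi=0$, then $Q_\lambda=Q^*$.

For the sampled update, let $\delta\in(0,1)$, $\ell=d\log(15\sqrt N)+\log(1/\delta)$ and $\zeta=5L\sqrt{(1-\lambda)\ell/N}$. If $\varrho+\zeta<1$, then with probability at least $1-\delta$, for all $k$,
$$\operatorname{osc}(\hat G^kQ^0-Q^*)\le(\varrho+\zeta)^k\operatorname{osc}(Q^0-Q^*)+\frac{(\lambda+\omega L)\sqrt\xi+\zeta H}{1-\varrho-\zeta}.$$

*Proof.* See Appendix A.2.

Compared with (2), the bound (4) has a factor $\omega L$, a factor $1/(1-\kappa)$, and the restriction $\kappa<1$. The next theorem shows that all three are necessary, for every profile of density ratios.

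**Theorem 2 (Lower Bound for Pooled Learners).** Let $\gamma\ge1/2$, $0<\Delta\le1/32$ and $\lambda\in(0,1)$. Let $\mu_0\ne\mu_0'$ be positive distributions on a finite set, and compute $w$ and $\omega$ from them. Choose any $L$ with $\omega L\ge9\max|w-\lambda|$.

In each case below there are two instances with $d=5$, mismatch $\omega$, coverage $L$ and kernel distance $\Delta$. Both domains are linear MDPs, and $\mu/\mu'$ takes the same values as $\mu_0/\mu_0'$. For every pooled learner, the expected error and the expected regret, averaged over the two instances, are each at least $q$.

1. If $1<\kappa\le H$, the instances have $\xi=0$, and
$$q=\frac{\kappa-1}{\kappa+1}\,H .$$
2. If $\kappa\le1$, then for any $\theta\in(0,1/2]$ the instances can be chosen so that
$$q=\frac{\theta\kappa}{1+\theta\kappa}\,H=\frac{\omega L}{(1-\gamma)(1-\kappa+2\theta\kappa)}\sqrt\xi .$$

For every $\kappa$ there is also an instance with these parameters, with $\xi=0$, and with a nonconstant $\sigma\in\mathcal F$ such that $G(Q^*+c\sigma)=Q^*+\varrho c\sigma$ for all $c\in\mathbb R$. Hence the rate $\varrho=\gamma+(1-\gamma)\kappa$ is exact.

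*Proof.* See Appendix A.3.

The case $\kappa>H$ reduces to $\kappa=H$ by decreasing $\Delta$.

In case 1, each dataset alone has finite coverage and recovers $Q^*$, by Theorem 1 with $\lambda\in\{0,1\}$. Their mixture carries no information about which action is optimal.

The failure does not depend on our evaluating the gap at $Q^*$. Every $Q$ with $\|Q\|_\infty\le H$ has $\sqrt{\xi(Q)}\le2\gamma\Delta H$. This tends to zero as $\Delta\to0$ with $\Delta L$ fixed, while $q$ stays the same.

**Corollary 1 (Optimal Bias).** Take the parameters of Theorem 2. Let $\Gamma$ be the infimum of the constants $C$ for which some pooled learner has expected error at most $C\sqrt\xi$ on every instance with these values of $\gamma,\lambda,\omega,L$ and kernel distance at most $\Delta$. If $\kappa<1$, then
$$\frac{\omega L}{(1-\gamma)(1-\kappa)}\le\Gamma\le\frac{\lambda+\omega L}{(1-\gamma)(1-\kappa)} .$$
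If $\kappa\ge1$, then $\Gamma=\infty$.

*Proof.* See Appendix A.4.

The condition on $L$ holds whenever $\omega L\ge9$, and the two bounds then differ by a factor of at most $10/9$. The source alone has bias at most $\sqrt\xi/(1-\gamma)$. So in this regime an interior weight has at least nine times the worst-case bias of discarding the target data.

The instances of Theorem 2 leave six pairs unobserved, whereas Chen et al. assume that both domains have full support. Full support would let a tabular learner succeed. It does not help a TD learner.

**Theorem 3 (Lower Bound under Full Support).** Take the parameters of Theorem 2, and let $1<\tilde\kappa<\kappa$ with $\tilde\kappa\le H$. There are two instances in which both domains are linear MDPs, $d=5$, $\xi=0$, the load is at most $\kappa$, and $\mu,\mu'$ are positive everywhere. Averaged over these instances, every TD learner has expected error and expected regret at least $H(\tilde\kappa-1)/(\tilde\kappa+1)$.

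*Proof.* See Appendix A.5.

So far the hard instance depends on $\lambda$. With limited target data, one instance suffices.

**Theorem 4 (Two Target Samples).** Fix $\gamma,\eta\in(0,1)$ and $0<\Delta\le1/2$. There are two linear MDPs with six states, three features, kernel distance $\Delta$ and $\xi=0$, together with datasets, such that:

1. The source has full support. The target dataset consists of two deterministic transitions, and $\mu/\mu'$ is the same on both.
2. At $\lambda=1$ the iteration converges to $Q^*$. At $\lambda=0$ the update is not unique.
3. For every $\lambda\in(0,1-\eta]$, the iteration diverges geometrically from every $Q^0$ outside a fixed hyperplane of $\mathcal F$.
4. For these weights, clipping backed-up values to $[-H,H]$ still leaves a limiting error of at least $H$, from initializations arbitrarily close to $Q^*$.

*Proof.* See Appendix A.6.

The first item is the equal-ratio case in which Chen et al. obtain their closed-form weight.

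Our construction also has a consequence for a single MDP. It locates the exact boundary between linear MDPs and the non-identifiability found by Amortila et al. (2020).

**Corollary 2 (One Domain).** Let $\mathcal F$ contain the constants. Consider one MDP with $r,Q^*\in\mathcal F$, observed with coverage $L$. Suppose its kernel is within total variation $\epsilon$ of a linear MDP at every pair. If $2\gamma\epsilon L<1-\gamma$, population fitted Q-iteration converges to $Q^*$. If $2\gamma\epsilon L>1-\gamma$, with $\gamma\ge1/2$, $L\ge9$ and $\epsilon\le1/128$, two such MDPs can have the same data law and different optimal actions.

*Proof.* See Appendix A.7.

**Remark 1.** Better coverage cannot remove the threshold. Every distribution has $L\ge\sqrt{(d-1)/2}$, and Theorem 2 remains true in a dimension for which $L\le\sqrt{2(d-1)}$ (Appendix A.8). Thus even with nearly optimal coverage, the critical $\Delta$ has order $(1-\gamma)/(\omega\sqrt d)$.

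**Remark 2.** Domain labels can remove it. If each dataset has finite coverage, fit them separately and average the two fits with weight $\lambda$. The population update is then $(1-\lambda)\mathcal B+\lambda\mathcal B'$, a $\gamma$-contraction with bias at most $\lambda\sqrt\xi/(1-\gamma)$. Reweighting the pairs so that $\mu=\mu'$ has the same effect. Neither option is available in Theorem 4, where the target pairs do not span the features.

## 4 Numerical Examples

The numbers below are evaluations of the formulas above, not simulations.

**Effect of the kernel distance.** Take $\gamma=0.99$, $\lambda=1/2$, $\mu_0=(1/4,3/4)$, $\mu_0'=(3/4,1/4)$ and $L=60$. The construction has 21 states and $\omega=1/4$. Returns are at most 100, and the tabular factor in (2) is 75.

| $\Delta$ | $\kappa$ | Optimal factor $\Gamma$ | Worst-case regret when $\xi=0$ |
|---|---|---|---|
| $10^{-4}$ | 0.297 | 2133 to 2205 | 0 |
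| $3\cdot10^{-4}$ | 0.891 | 13761 to 14221 | 0 |
| $5\cdot10^{-4}$ | 1.485 | $\infty$ | at least 19.5 |
| $10^{-3}$ | 2.97 | $\infty$ | at least 49.6 |
| $10^{-2}$ | 29.7 | $\infty$ | at least 93.4 |

**Effect of the weight.** In Appendix A.6, take $\gamma=0.99$, $\Delta=10^{-3}$ and $R=1000$. Every $\lambda\in(0,0.98]$ diverges. At each interior weight tested by Chen et al., namely $0.2,0.4,0.5,0.6,0.8$, the unstable component grows by at least 12% per iteration.

## 5 Conclusion

Source–target weighting keeps its one-step guarantee under linear Bellman completeness. Its convergence guarantee extends only below the threshold $2\gamma\Delta\omega L=1-\gamma$, and with an inflated radius. Both limitations belong to the weighted data, whichever backbone is used.

These are worst-case results over feature spaces, and they do not contradict the tabular theory. Theorems 2 and 3 concern population data and exclude learners that use or reconstruct domain labels. We have not shown that the sampling term in Theorem 1 is optimal, and we have not treated data constrained to be trajectories.

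## A Omitted Proofs

### A.1 Proof of Proposition 1

Define $Wf=\Pi(wf)$ on $\mathcal F$. This operator is self-adjoint in $L^2(\nu)$. Its eigenvalues lie in $[w_l,w_u]$, where
$$w_l=\frac{\lambda}{(1-\lambda)\beta_u+\lambda},\qquad w_u=\frac{\lambda}{(1-\lambda)\beta_l+\lambda}.$$
For $f,f'\in\mathcal F$ we have $\langle(I-W)f,f'\rangle_\nu=(1-\lambda)\langle f,f'\rangle_\mu$. Hence a $\nu$-orthogonal eigenbasis of $W$ is also $\mu$-orthogonal. In the norm $\|\cdot\|_\mu$, it follows that $\|W\|\le w_u$ and $\|I-W\|\le1-w_l$.

Put $e=\hat{\mathcal B}Q-\mathcal BQ$, and let $\Pi_\mu$ be the $L^2(\mu)$ projection onto $\mathcal F$. Both $\Pi[(1-w)e]$ and $(I-W)\Pi_\mu e$ have $\nu$-inner product $(1-\lambda)\langle e,f\rangle_\mu$ with every $f\in\mathcal F$, so they are equal. Therefore
$$\hat GQ-\mathcal BQ=(I-W)\Pi_\mu e+Wg_Q .$$
The first term has mean zero and the second is deterministic. Since $\mathbb E\|e\|_\mu^2\le\varsigma$, the expected squared norm is at most $(1-w_l)^2\varsigma+w_u^2\xi(Q)$. ∎

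### A.2 Proof of Theorem 1

We use three elementary inequalities:
$$\operatorname{osc}(V_Q-V_{\tilde Q})\le\operatorname{osc}(Q-\tilde Q),\qquad \|(P'-P)V\|_\infty\le2\Delta\operatorname{osc}(V),$$
$$\operatorname{osc}\big(\Pi[(w-\lambda)f]\big)\le L\|(w-\lambda)f\|_\nu\le\omega L\|f\|_\infty .$$

**Population update.** Applying these to (3) gives
$$\operatorname{osc}(GQ-G\tilde Q)\le(\gamma+2\gamma\Delta\omega L)\operatorname{osc}(Q-\tilde Q)=\varrho\operatorname{osc}(Q-\tilde Q).\tag{5}$$
We have $Q^*=\lim_k\mathcal B^k0\in\mathcal F$, and $GQ^*-Q^*=\lambda g_{Q^*}+\Pi[(w-\lambda)g_{Q^*}]$. Hence
$$\operatorname{osc}(GQ-Q^*)\le\varrho\operatorname{osc}(Q-Q^*)+(\lambda+\omega L)\sqrt\xi .\tag{6}$$

Write $G^kQ^0=\bar Q_k+c_k$, where $c_k$ is constant and $\mathbb E_\nu\bar Q_k=0$. The seminorm $\operatorname{osc}$ is a norm on mean-zero functions, so (5) shows that $\bar Q_k$ converges. Since $G(Q+c)=GQ+\gamma c$,
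$$c_{k+1}=\gamma c_k+\mathbb E_\nu G\bar Q_k,$$
and $c_k$ converges too. The limit is a fixed point by continuity.

By (5), two fixed points differ by a constant $c$. Then $c=\gamma c$, so $c=0$. Inequality (6) gives (4). If $\xi=0$, then $Q^*$ is a fixed point and so equals $Q_\lambda$.

**Sampled update.** Put $n(Q)=\hat GQ-GQ$. This is zero for $\lambda=1$, so assume $\lambda<1$. For $f\in\mathcal F$,
$$\langle f,n(Q)\rangle_\nu=\frac{\gamma(1-\lambda)}N\sum_{i=1}^Nf(x_i)\big(V_Q(s_i')-PV_Q(x_i)\big).$$
Suppose $\|Q\|_\infty\le1$ and $\|f\|_\nu\le1$. The terms are independent and centered. Their squared ranges sum to at most $4(1-\lambda)^2\|f\|_\mu^2/N\le4(1-\lambda)/N$. By Hoeffding's inequality, the sum exceeds $\sqrt{2(1-\lambda)\ell/N}$ with probability at most $e^{-\ell}$.

Take a $1/2$-net of the $\nu$-unit ball of $\mathcal F$, of size at most $5^d$. Take also an $N^{-1/2}$-net of its sup-norm unit ball, of size at most $(3\sqrt N)^d$. By a union bound, with probability at least $1-\delta$,
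$$\|n(Q)\|_\nu\le2\sqrt{2(1-\lambda)\ell/N}$$
for every $Q$ in the second net. Moreover,
$$\|n(Q)-n(\tilde Q)\|_\nu\le2\|1-w\|_\nu\|Q-\tilde Q\|_\infty\le2\sqrt{1-\lambda}\,\|Q-\tilde Q\|_\infty .$$
Since $\ell\ge1$ and $2\sqrt2+2<5$, we get $\|n(Q)\|_\nu\le5\sqrt{(1-\lambda)\ell/N}$ on the whole unit ball.

The map $n$ is positively homogeneous and ignores constant shifts. Hence, for all $Q\in\mathcal F$,
$$\operatorname{osc}(n(Q))\le\zeta\operatorname{osc}(Q)\le\zeta\operatorname{osc}(Q-Q^*)+\zeta H .$$
Add this to (6) and iterate. ∎

### A.3 Proof of Theorem 2

**States and features.** Let $\Omega$ be the set carrying $\mu_0$ and $\mu_0'$. The *ordinary* states are the tuples $(o,\tau,u,v)\in\Omega\times\{\pm1\}^3$. Under $\mu$ and $\mu'$, the coordinate $o$ has law $\mu_0$ and $\mu_0'$ respectively, and the three signs are independent and uniform. Thus $w$ and $\omega$ are the prescribed ones.

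Add four states $z_\pm,y_\pm$ and an initial state $s_0$. Only $s_0$ has a choice of action, $i\in\{\pm1\}$. Define $\phi=(\sigma,\tau,u,v)$ by the following table.

| Pair | $\sigma$ | $\tau$ | $u$ | $v$ |
|---|---|---|---|---|
| $(o,\tau,u,v)$ | $\tau(w(o)-\lambda)/\omega$ | $\tau$ | $u$ | $v$ |
| $z_i$ and $(s_0,i)$ | $iL$ | $0$ | $0$ | $2$ |
| $y_j$ | $0$ | $0$ | $8j$ | $-2$ |

Let $\mathcal F=\operatorname{span}\{1,\sigma,\tau,u,v\}$ and $r=u/8$. These five functions are orthonormal in $L^2(\nu)$. On ordinary states $|\sigma|\le L/9$. Since $\mathbb E_\nu\sigma^2=1$, this forces $L\ge9$.

By orthonormality, the coverage is half the Euclidean diameter of $\phi(\mathcal X)$. Consider the ball of radius $L$ around $(0,0,0,2)$. The points $\phi(z_\pm)$ are antipodal on its boundary. The squared distance to the center is $80$ for $y_\pm$, and at most $L^2/81+11$ for ordinary states. All points therefore lie in the ball, and the coverage is exactly $L$.

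**Kernels.** Fix a hidden sign $\iota\in\{\pm1\}$ and numbers $\theta\in[0,1/2]$ and $\tilde\kappa>0$ such that
$$t:=\theta\tilde\kappa(1-\gamma)/\gamma\le1/2 .$$
For $|c|\le1$, define three members of $\mathcal F$:
$$m=\frac{(1-t)(2+v)}4,\qquad A_c=\frac{(1-t)\sigma}L+2c\Delta(1-\theta)\tau,\qquad B_c=\frac u8+\iota\Big(\frac{t\sigma}L-2c\Delta\theta\tau\Big).$$
Set
$$K_c(z_i|\cdot)=\frac{m+iA_c}2,\qquad K_c(y_j|\cdot)=\frac{1-m+jB_c}2 .$$
The target kernel is $P=K_{-\lambda}$ and the source kernel is $P'=K_{1-\lambda}$.

**Lemma 1.** Each $K_c$ defines a linear MDP, and $\mathrm{TV}(K_c,K_{c'})=|c-c'|\Delta|\tau|$ at every pair. With $q=H\theta\tilde\kappa/(1+\theta\tilde\kappa)$,
$$Q^*(z_i)=Q^*(s_0,i)=\iota iq,\qquad \sqrt\xi=\frac{2\gamma\Delta q}{\tilde\kappa}\,\big|1-(1-2\theta)\tilde\kappa\big| .\tag{7}$$

*Proof.* The four probabilities lie in $\mathcal F$ and sum to one. We check that they are nonnegative. On ordinary states $(1-t)/4\le m\le3/4$, and
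$$|A_c|\le\frac{1-t}9+\frac1{16}\le\frac{1-t}4,\qquad |B_c|\le\frac18+\frac1{18}+\frac1{32}\le\frac14 .$$
From $z_i$ and from $(s_0,i)$, the process moves to $z_i$ with probability $1-t$ and to $y_{\iota i}$ with probability $t$. Each $y_j$ is absorbing, with reward $j$. So $K_c$ is a kernel. The total variation distance is
$$\tfrac12\big(|A_c-A_{c'}|+|B_c-B_{c'}|\big)=|c-c'|\Delta|\tau|.$$

The transitions just described give $Q^*(y_j)=jH$ and
$$Q^*(z_i)=Q^*(s_0,i)=\iota i\,\frac{\gamma tH}{1-\gamma+\gamma t}=\iota iq .$$
Consequently $K_cV_{Q^*}=\iota qA_c+HB_c$, and
$$g_{Q^*}=2\gamma\Delta\iota\tau\big((1-\theta)q-\theta H\big).$$
Substituting $\theta H=q(1+\theta\tilde\kappa)/\tilde\kappa$ gives (7). ∎

**The pooled law hides $\iota$.** Take $\tilde\kappa=\kappa$, so that $t=2\theta\Delta\omega L$. Since $K_c$ is affine in $c$, the pooled kernel at $x$ is $K_{w(x)-\lambda}$. On ordinary states $(w-\lambda)\tau=\omega\sigma$, and therefore
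$$B_{w-\lambda}=\frac u8+\iota\sigma\Big(\frac tL-2\Delta\theta\omega\Big)=\frac u8 .$$
Neither $m$ nor $A_c$ involves $\iota$, and $\nu$ is supported on ordinary states. Hence a pooled learner's output has the same distribution for both signs.

Let $Q_\pm^*$ be the two optimal Q-functions. By (7), every estimate $\hat Q$ satisfies
$$\operatorname{osc}(\hat Q-Q_+^*)+\operatorname{osc}(\hat Q-Q_-^*)\ge\operatorname{osc}(Q_+^*-Q_-^*)\ge2q .$$
Each action at $s_0$ has regret $2q$ under one sign and $0$ under the other. Both averages are therefore at least $q$.

**Choice of $\theta$.** In case 1, take $\theta=(\kappa-1)/(2\kappa)$. Then $t=(\kappa-1)(1-\gamma)/(2\gamma)\le1/2$, because $\kappa\le H$. Lemma 1 gives $\xi=0$ and $q=H(\kappa-1)/(\kappa+1)$.

In case 2, $t\le1/2$ follows from $\kappa\le1$ and $\gamma\ge1/2$. Substituting $2\gamma\Delta/\kappa=(1-\gamma)/(\omega L)$ into (7) gives the stated identity.

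For the last assertion, take $\theta=0$. Then $\xi=0$ and $Q^*=Hu/8$. Adding $c\sigma$ to $Q^*$ adds $icL$ at $z_i$ and nothing at $y_j$. On ordinary states, the pooled backup therefore increases by
$$\gamma cLA_{w-\lambda}=\gamma(1+2\Delta\omega L)c\sigma=\varrho c\sigma .$$
Projecting gives $G(Q^*+c\sigma)=Q^*+\varrho c\sigma$. ∎

### A.4 Proof of Corollary 1

A pooled learner can compute $Q_\lambda$, so (4) gives the upper bound. For $\kappa\le1$, let $\theta\downarrow0$ in case 2 of Theorem 2. This gives the lower bound when $\kappa<1$, and $\Gamma=\infty$ when $\kappa=1$. For $\kappa>1$, the class contains the instances with a smaller kernel distance and load one. ∎

### A.5 Proof of Theorem 3

Use the kernels of Appendix A.3 with the given $\tilde\kappa$ and with $\theta=(\tilde\kappa-1)/(2\tilde\kappa)$. As before $t\le1/2$, and Lemma 1 gives $\xi=0$ and $q=H(\tilde\kappa-1)/(\tilde\kappa+1)$.

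Put $\alpha=\tilde\kappa/\kappa\in(0,1)$, so that $t=2\theta\Delta\omega L\alpha$. Choose $p\in(0,1)$ with
$$\alpha=\frac{1-p}{1-p+2pL^2/3}.$$
Let $U$ be uniform on the six non-ordinary pairs. Replace $\mu$ and $\mu'$ by $(1-p)\mu+pU$ and $(1-p)\mu'+pU$. The pooled marginal becomes $\nu_p=(1-p)\nu+pU$.

The function $w$ is unchanged on ordinary states and equals $\lambda$ elsewhere, so the new mismatch is $\omega\sqrt{1-p}$. Since $\operatorname{Var}_{\nu_p}\ge(1-p)\operatorname{Var}_\nu$, the new coverage is at most $L/\sqrt{1-p}$. The load is thus at most $\kappa$.

The pooled kernel depends on $\iota$ only through a term $\iota jh/2$ in the probability of $y_j$, where
$$h=2\theta\Delta\omega\,\big(\alpha\sigma-\sigma\mathbf 1_{\rm ordinary}\big).$$
The function $\sigma$ is orthogonal to $1,\tau,u,v$ under both $\nu$ and $U$. Also $\mathbb E_U\sigma^2=2L^2/3$, so the choice of $p$ gives $\langle h,\sigma\rangle_{\nu_p}=0$. Hence $h$ is orthogonal to $\mathcal F$ in $L^2(\nu_p)$.

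The part of $\mathcal E(f,V)$ that depends on $\iota$ is
$$\frac\iota2\Big\langle h,\ (f-r-\gamma V(y_+))^2-(f-r-\gamma V(y_-))^2\Big\rangle_{\nu_p}.$$
The terms $(f-r)^2$ cancel, leaving a member of $\mathcal F$. This inner product is therefore zero. A TD learner receives the same input for both signs, and the two-point argument of Appendix A.3 applies. ∎

### A.6 Proof of Theorem 4

Choose $R\ge2$ with $R>3(1-\gamma)/(2\gamma\Delta\eta)$. There is one action. Four ordinary states have features $(\sigma,\tau)\in\{\pm1\}^2$, and two states $z_\pm$ have features $(\pm R,0)$. Let $\mathcal F=\operatorname{span}\{1,\sigma,\tau\}$ and $r=\tau$. Define
$$P(z_\pm|\cdot)=\frac{1\pm A}2,\qquad P'(z_\pm|\cdot)=\frac{1\pm(A-2\Delta\tau)}2,\qquad A=\frac\sigma R+\Big(1-\frac1R\Big)\tau .$$
These are valid kernels because $\Delta\le1-1/R$. They define linear MDPs at distance $\Delta$. In both, $z_\pm$ are absorbing with reward zero, so $Q^*=\tau$ and $\xi=0$.

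The target dataset consists of the deterministic transitions $(1,1)\to z_+$ and $(-1,-1)\to z_-$. Hence $\hat G=G$. With $b=R^2/(R^2+1)$, let $\mu'$ give mass $b/4$ to each ordinary state and $(1-b)/2$ to each $z_\pm$. This proves item 1.

At $\lambda=1$ the update is $\mathcal B'$. At $\lambda=0$ the nonzero function $\sigma-\tau$ vanishes on the data. This proves item 2.

Now let $\lambda\in(0,1)$, and put $e(Q)=(Q(z_+)-Q(z_-))/2$. Then $g_Q=-2\gamma\Delta e(Q)\tau$, and (1) becomes
$$GQ=\mathcal B'Q+2\gamma\Delta\,e(Q)\,\Pi[(1-w)\tau].$$
By symmetry, $\Pi[(1-w)\tau]=c_1\sigma+c_2\tau$ has no constant term. The moments of $\sigma^2,\tau^2,\sigma\tau$ are $1,1,1$ under $\mu$ and $2b,b,0$ under $\mu'$. The normal equations are therefore
$$(1-\lambda)(c_1+c_2)+2\lambda bc_1=1-\lambda,\qquad(1-\lambda)(c_1+c_2)+\lambda bc_2=1-\lambda .$$
They give $c_2=2c_1$ and
$$c_1=\frac{1-\lambda}{3(1-\lambda)+2\lambda b}\ge\frac{1-\lambda}3 .$$
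Thus $e(GQ)=Me(Q)$, where
$$M=\gamma(1+2\Delta Rc_1)\ge\gamma\Big(1+\tfrac23\Delta R(1-\lambda)\Big).$$
For $\lambda\le1-\eta$, the choice of $R$ gives $M>1$. Since $\operatorname{osc}(Q-Q^*)\ge|e(Q)|$, item 3 follows for every $Q^0$ with $e(Q^0)\neq0$.

For item 4, start from $Q^*+c\sigma$ with any $c>0$. The values at $z_+$ and $z_-$ remain opposite, and the clipped recursion is $e_{k+1}=M\min\{e_k,H\}$. It reaches $MH$ after finitely many steps and stays there. ∎

### A.7 Proof of Corollary 2

Let $\mathcal B$ be the Bellman operator of the MDP, and let $\mathcal B^0$ be that of the nearby linear MDP. Fitted Q-iteration applies
$$\Pi\mathcal B=\mathcal B^0+\Pi(\mathcal B-\mathcal B^0).$$
As in (5), this map has Lipschitz constant at most $\gamma(1+2\epsilon L)$ in $\operatorname{osc}$. It fixes $Q^*$. If this constant is below one, the argument of Appendix A.2 proves convergence to $Q^*$.

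For the converse, take $\lambda=1/2$, $\mu_0=(1/4,3/4)$, $\mu_0'=(3/4,1/4)$ and $\Delta=4\epsilon$. Then $|w-\lambda|=\omega=1/4$ on ordinary states, and $\kappa>1$. Decrease $\Delta$ if necessary so that $1<\kappa\le H$, and use case 1 of Theorem 2.

Consider the single MDP with kernel $K_{w(x)-\lambda}(\cdot|x)$. By Lemma 1 it is within $\epsilon$ of the linear MDP $K_0$. Since $\xi=0$, its optimal Q-function is $Q^*\in\mathcal F$. Its data law does not depend on $\iota$, while its optimal action at $s_0$ is $\iota$. ∎

### A.8 Proof of Remark 1

Complete the constant function to a $\nu$-orthonormal basis $(1,\phi)$ of $\mathcal F$. Then $2L$ is the diameter of $\phi(\mathcal X)$. For independent $x,x'\sim\nu$,
$$4L^2\ge\mathbb E\|\phi(x)-\phi(x')\|^2=2(d-1).$$

For the second claim, append $\lfloor L^2/2\rfloor$ independent uniform signs to the ordinary states in Appendix A.3. Use them as extra features, set to zero on the other pairs, and keep the same formulas for the kernels. The features remain orthonormal. They stay in the same ball, because $L^2/81+11+L^2/2\le L^2$. The coverage is still $L$, the proof is unchanged, and now $d-1\ge L^2/2$. ∎
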